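\documentclass[preprint,12pt]{elsarticle}
\usepackage{amssymb,amsmath,amsthm,mathrsfs,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\mc}[1]{\mathcal{#1}}
\newcommand{\sx}[1]{\mathtt{#1}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Leap}{\mathbf{Leap}}
\newcommand{\Turns}{\mathrm{Turns}}
\newcommand{\fin}{\hfill$\dashv$}

\begin{document}
\begin{frontmatter}

\title{Turns of User-Feedback Dialogues with Batched Questions: an Entropy Bound and a Tight Trade-off in the Number of Ground Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
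In the user-feedback dialogues of Motoura, Hoshino, Hosomi and Sadamasa, a user marks subgraphs of hypothesis graphs as positive, negative or neutral according to a set of targets.
Their termination and convergence theorems leave open how many turns are needed.
This article studies that question for reasoners that choose up to $q\ge N^3$ subgraphs to be marked in each turn, where the targets are built from a known vocabulary of $N$ literals and hyperedges.
We prove that the weighted random greedy construction of a target can be simulated exactly in $O(\sqrt H+\log N)$ expected turns when the weights are polynomially bounded, where $H$ is the entropy of the outcome.
Hence one of $M$ targets over $v$ variables is reached in $O(\sqrt{\log M+\log v!}+\log N)$ expected turns, and the reasoner need not know $M$.
For ground vocabularies we determine the optimal number of turns of a randomised reasoner, up to a constant factor, for all $N\le M\le 2^N$ and $q\ge N^3$.
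For polynomial $q$, it is $\Theta(\log N/\log\log N)$ when $M\ge N$ is polynomial in $N$, and $\Theta(\sqrt{\log M})$ when $N^{\log N}\le M\le 2^{N^{1-\delta}}$ for a fixed $\delta>0$.
The same bounds hold for finding a maximal set, by parallel queries, in an independence system with at most $M$ maximal sets.
\end{abstract}

\end{frontmatter}

\section{Introduction}
A reasoner for \emph{weighted abduction} \cite{hobbs} explains observations by a graph of literals, called a \emph{hypothesis graph}, which it selects with the help of numerical weights.
The user may disagree with the selection.
Motoura, Hoshino, Hosomi and Sadamasa \cite{motoura} therefore introduced \emph{user-feedback dialogues}.
Their user has a set of acceptable graphs, the \emph{targets}, and calls a subgraph positive if it occurs in every target, negative if it occurs in none, and neutral otherwise.
They gave conditions under which these dialogues halt and converge, and left the number of turns for future work.

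The number of turns differs from the number of feedbacks, since one turn carries a whole set of them.
One might hope that a long enough list of questions always ends the dialogue almost at once.
The obstacle is that the user may accept several explanations.

\begin{example}\label{ex:plant}
Suppose that a plant operator accepts three explanations of an alarm:
\[
\{\sx{Open(F1)},\sx{Leak(P)}\},\quad \{\sx{Open(F1)},\sx{Stuck(V)}\},\quad \{\sx{Open(F2)},\sx{Stuck(V)}\}.
\]
Each of the four literals is neutral, but $\{\sx{Open(F2)},\sx{Leak(P)}\}$ is negative.
Once the reasoner adopts $\sx{Open(F2)}$, it has to ask again which literals remain usable.
The same happens with a single target that contains variables, because a partial hypothesis may fit into it in many ways.\fin
\end{example}

With $N$ available literals and hyperedges, adopting one at a time takes up to $N$ turns.
The parallel search algorithm of Karp, Upfal and Wigderson \cite{kuw} lowers this to $O(\sqrt N)$.
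Neither bound takes account of how many explanations the user accepts.
We show that, apart from logarithmic terms, it is this ambiguity which governs the length of the dialogue.

\paragraph{Contributions of This Article}
We assume that the targets are built from a known vocabulary of $N$ atoms, and that in each turn the reasoner selects up to $q\ge N^3$ subgraphs, which the user marks truthfully.
We count turns, and do not count computation.
\begin{enumerate}
\item
Consider the process that tries the atoms in a random order, biased by weights, and keeps each atom that still fits into a target.
We give a reasoner whose output has exactly the distribution of this process.
For polynomially bounded weights, its expected number of turns is $O(\sqrt H+\log N)$, where $H$ is the Shannon entropy of the output (Theorem~\ref{thm:upper} and Corollary~\ref{cor:entropy}).
In particular, any single target with at most $v$ variables over a fixed alphabet is identified up to isomorphism in $O(\sqrt{v\log v})$ expected turns of polynomially many questions.
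The exponent $1/2$ does not depend on the arities.
\item
We prove that this reasoner is optimal, up to a constant factor, for at most $M$ ground targets and every $N\le M\le 2^N$ (Theorem~\ref{thm:main}).
With $m=\ln M$ and $L=1+\ln(N/m)$, the optimal number of turns is
\begin{equation}\label{eq:main}
\Theta\left(1+\sqrt{\frac{mL}{\ln q}}+\frac{L}{\ln\bigl(2+(L\ln q)/m\bigr)}\right).
\end{equation}
\end{enumerate}
Table~\ref{tab:results} lists the main cases.
We do not know whether the bound for a single target with variables is optimal.

\begin{table}[t]
\centering
{\footnotesize
\begin{tabular}{lll}
\toprule
Targets & Turns & Result\\
\midrule
$M$ ground, $N\le M\le N^{O(1)}$ & $\Theta(\log N/\log\log N)$ & Corollary~\ref{cor:regimes}\\
$M$ ground, $N^{\log N}\le M\le 2^{N^{1-\delta}}$ & $\Theta(\sqrt{\log M})$ & Corollary~\ref{cor:regimes}\\
$M$ over $v$ variables & $O(\sqrt{\log M+\log v!}+\log N)$ & Theorem~\ref{thm:graphs}\\
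one, $v$ variables, fixed alphabet & $O(\sqrt{v\log v})$ & Corollary~\ref{cor:single}\\
\bottomrule
\end{tabular}}
\caption{Turns for a randomised reasoner to reach a target, with a known vocabulary of $N$ atoms and $N^3\le q\le N^{O(1)}$ questions per turn. Here $\delta>0$ is fixed.}
\label{tab:results}
\end{table}

\paragraph{Organisation}
Section~\ref{sec:related} reviews earlier work.
Section~\ref{sec:setting} defines the dialogues and relates them to independence systems.
Section~\ref{sec:turns} proves the upper and lower bounds, each first in generic form and then for dialogues.

\section{Related Work}\label{sec:related}
Hypothesis graphs, three-valued feedback and basic dialogues are due to \cite{motoura}.
There the user decides which properties to mark, whereas our user answers the reasoner's questions.
The resulting dialogues are still basic dialogues (Proposition~\ref{prop:legal}).

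The closest technical work is that of Karp, Upfal and Wigderson \cite{kuw}, who introduced the problem of finding a maximal independent set by rounds of oracle queries.
Their randomised algorithm adopts the longest independent prefix of a random order and discards the elements that no longer fit.
It takes $O(\sqrt N)$ rounds, and they proved a lower bound of order $N^{1/3}$, up to logarithms, for polynomially many queries per round.
Khanna, Putterman and Song \cite{kps} improved the upper bound for matroids.
These bounds are in terms of $N$, and so concern the end point $M=2^N$ of \eqref{eq:main}.
Our subject is the dependence on $M$ and on the entropy.
We take from \cite{kuw} the use of random prefixes, and the plan of revealing a hard instance one layer per round.

After complementation, the problem is to find an edge of a hidden hypergraph with $M$ edges.
Kupfer and Nisan \cite{kn} study edges of size two.
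Angluin and Chen \cite{ac} learn a whole uniform hypergraph in few rounds, but their number of queries grows with $M$ and exponentially with the edge size.
Our upper bound needs only $N^3$ queries per round for any number of edges of any size.

Three further ideas have precedents.
Anari et al.\ \cite{spec} use rejection sampling to advance a sequential sampler by many steps without changing its distribution.
Their oracle returns conditional probabilities, which ours does not.
Relating entropy to a random order of exposure is familiar from Radhakrishnan's proof of Br\'egman's theorem \cite{radha}.
Finally, our hard target sets have the hierarchical shape of Derrida's generalised random energy model \cite{derrida}.
The only research result used without proof is an enumeration theorem of \cite{psv}, needed for Proposition~\ref{prop:fixed} alone.

\section{Hypothesis Graphs and Dialogues}\label{sec:setting}
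In this section we recall what we need from \cite{motoura}, and define what it means to reach a target in a given number of turns.

\subsection{Formula Graphs and Vocabularies}
An alphabet has finitely many sorts, constants, first-order predicate symbols and second-order predicate symbols, and no function symbols.
A \emph{hyperedge} is an expression $\sx R(\sx l_1,\dots,\sx l_r)$, where $\sx R$ is a second-order symbol and the $\sx l_i$ are first-order literals.
We call literals and hyperedges \emph{atoms}.

\begin{definition}[Formula Graphs]
A \emph{formula graph} is a finite set of atoms that contains the literals of each of its hyperedges.
A graph $F$ \emph{embeds} into $G$ if some injective, sort-preserving renaming of variables maps $F$ to a subset of $G$.
They are \emph{isomorphic} if such a renaming maps $F$ onto $G$.\fin
\end{definition}

Fix a set $O$ of observations and a class $\mathscr C$ of structures.
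A \emph{hypothesis} is a finite set of sentences that is consistent with $O$ in $\mathscr C$.
A \emph{hypothesis graph} is a formula graph for which the existential closure of the conjunction of its atoms forms a hypothesis.

\begin{definition}[Vocabularies]
A \emph{vocabulary} is a formula graph $E$ that is invariant under all sort-preserving permutations of its variables.
It is \emph{ground} if it has no variables.
A graph is \emph{over} $E$ if it is a subset of $E$.
We write $N=|E|$ and always assume $N\ge2$.\fin
\end{definition}
\noindent For example, all the atoms over a given finite set of variables form a vocabulary.

\subsection{Dialogues with Batched Questions}
Let $\mc X$ be a set of \emph{candidates}, each of which has a set of \emph{properties}.
The properties of a hypothesis graph are the formula graphs that embed into it, up to isomorphism.
Those of a hypothesis are its consequences in $\mathscr C$, up to equivalence.
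Given a non-empty set $\mc T\subseteq\mc X$ of targets, the \emph{feedback} on a property is $pos$ if every target has it, $neg$ if no target has it, and $neutral$ otherwise.

A \emph{basic dialogue towards} $\mc T$ is a finite or infinite sequence $\mc X_1,\mc F_1,\mc X_2,\mc F_2,\dots$ of sets of candidates and sets of feedbacks, subject to the following rules.
\begin{enumerate}
\item Each member of $\mc X_i$ is \emph{admissible}: it has every property marked $pos$ so far, and none marked $neg$.
\item Whenever possible, $\mc X_i$ is non-empty and exhibits a property not yet marked. If it exhibits none, the dialogue ends.
\item The set $\mc F_i$ marks only properties exhibited by $\mc X_i$ and not marked before. It is non-empty whenever possible, and the dialogue ends if it is empty.
\end{enumerate}

\begin{definition}[Reasoners]
A \emph{$q$-question reasoner} proceeds in turns.
In each turn it selects at most $q$ properties, using random choices and the earlier answers, and receives the feedback on each.
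It \emph{reaches a target} if it stops and names a graph isomorphic to a target or, in the case of hypotheses, a hypothesis equivalent to a target.\fin
\end{definition}

The definition allows arbitrary questions, which can only strengthen a lower bound.
The next proposition shows that it does not weaken an upper bound.

\begin{proposition}\label{prop:legal}
Every run of a $q$-question reasoner can be carried out as a basic dialogue towards $\mc T$, with no more turns, and with at most $q$ candidates and $q$ feedbacks per turn.
\end{proposition}
\begin{proof}
If a selected property has already been marked, its answer is known.
If no admissible candidate has it, its answer is $neg$, because all targets are admissible.
For each remaining property, put into $\mc X_i$ an admissible candidate that has it, and let $\mc F_i$ mark exactly these properties.
If no property remains, skip the turn.
The three rules then hold.
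\end{proof}

\subsection{From Target Sets to Independence Systems}
An \emph{independence system} on a finite set $E$ is a non-empty family $\mc I$ of subsets of $E$ that is closed under taking subsets.
Its members are \emph{independent}, and the other subsets are \emph{dependent}.
Its maximal members are \emph{bases}; they may have different sizes.
A \emph{query} asks whether a set is independent.

For a subset $Z$ of a vocabulary, let $G(Z)$ consist of $Z$ and the literals of its hyperedges.

\begin{lemma}\label{lem:reduction}
Let $E$ be a vocabulary with $v$ variables and $\mc T$ a non-empty set of graphs over $E$.
The sets $Z\subseteq E$ for which the feedback on $G(Z)$ is not $neg$ form an independence system.
It has at most $|\mc T|\,v!$ bases, and each base is a graph isomorphic to a target.
\end{lemma}
\begin{proof}
An embedding of $G(Z)$ into $T\in\mc T$ extends to a sort-preserving permutation of the variables of $E$.
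Hence $G(Z)$ embeds into $T$ if and only if $Z\subseteq\pi(T)$ for such a permutation $\pi$.
Every $\pi(T)$ is a subset of $E$, so the bases are the maximal sets of this form.
\end{proof}

\section{The Number of Turns}\label{sec:turns}
Both of our bounds are expressed by the following function.

\begin{definition}\label{def:psi}
For $0<m\le W$ and $q\ge2$, put
\[
\lambda=\tfrac16\ln q,\qquad L=1+\ln(W/m).
\]
Let $\Psi=\Psi(W,m,q)$ be the unique positive solution of $\Psi\ln(1+\Psi\lambda/m)=L$, and put $b=m/\Psi$.\fin
\end{definition}
\noindent The defining equation can also be written as
\begin{equation}\label{eq:b}
b=\frac mL\ln\Bigl(1+\frac\lambda b\Bigr).
\end{equation}
Intuitively, $b$ is the amount of entropy that one turn removes in the worst case.

\begin{lemma}\label{lem:psi}
We have $\Psi\ge\sqrt{mL/\lambda}$ and, with absolute constants,
\[
\Psi=\Theta\Bigl(\sqrt{mL/\lambda}+\frac{L}{\ln(2+\lambda L/m)}\Bigr).
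\]
\end{lemma}
\begin{proof}
Put $x=\Psi\lambda/m$ and $r=\lambda L/m$.
Then $x\ln(1+x)=r$ and $\Psi=Lx/r=L/\ln(1+x)$, and the two terms in the statement are $L/\sqrt r$ and $L/\ln(2+r)$.
The inequality follows from $r\le x^2$.
If $r\le1$, then $x\le2$, so $x=\Theta(\sqrt r)$ and $\Psi=\Theta(L/\sqrt r)$.
If $r>1$, then $x>1$ and $x\ln2\le r\le x^2$, so $\Psi=\Theta(L/\ln(2+r))$.
In each case the other term is at most a constant multiple of the one obtained.
\end{proof}

\subsection{Generic Results on the Greedy Process}
Fix an independence system $\mc I$ on a set $E$ of $N$ elements.
Fix also weights $w_e\ge1$ for $e\in E$, and let $W=\sum_e w_e$.
A large weight expresses that the reasoner finds the atom plausible.
For an independent set $S$, let
\[
U(S)=\{e\notin S\mid S\cup\{e\}\in\mc I\}.
\]

\begin{definition}[Greedy Process]
The \emph{greedy process from} $S$ gives each $e\in U(S)$ an independent exponential \emph{clock} $\xi_e$ of rate $w_e$.
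At time $\xi_e$, the element $e$ is added to the current set if the result is independent, and is \emph{rejected} otherwise.
Let $S(y)$ be the current set at time $y$, and let $A$ be the final set, which is a base.
For $e\in U(S)\setminus A$, the \emph{refutation time} $r_e$ is the least $y$ for which $S(y)\cup\{e\}$ is dependent.
The \emph{path} of the process consists of $A$ and the clocks of the elements of $A\setminus S$.\fin
\end{definition}

We ignore ties, which have probability zero.
The process $S(y)$ is a Markov chain in which each element of $U(S(y))$ is added at its own rate.
The path determines this chain and the refutation times, but not the times of the rejections.

For a base $B\supseteq S$ and $e\in U(S)\setminus B$, let $r^B_e$ be the least $y$ for which
\[
S\cup\{f\in B\setminus S\mid \xi_f\le y\}\cup\{e\}
\]
is dependent.
It is finite because $B$ is maximal, and it depends only on the clocks of $B\setminus S$.

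\begin{lemma}\label{lem:product}
We have $A=B$ if and only if $\xi_e>r^B_e$ for every $e\in U(S)\setminus B$.
Consequently, given the path, the differences $\xi_e-r_e$ for $e\in U(S)\setminus A$ are independent exponential variables of rates $w_e$.
\end{lemma}
\begin{proof}
If $A=B$, each $e\in U(S)\setminus B$ is rejected, and so $\xi_e>r_e=r^B_e$.
Conversely, suppose that the inequalities hold.
By induction along the order of the clocks, each element of $B\setminus S$ is added, since $B$ is independent, and each other element is rejected.
Once the clocks of $B\setminus S$ are fixed, the event $A=B$ thus imposes a separate lower bound on each remaining clock.
The second claim follows because exponential variables are memoryless.
\end{proof}

The next lemma is the source of the entropy bound: atoms can be refuted late only if the outcome is uncertain.
Entropy is measured with natural logarithms.

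\begin{lemma}\label{lem:entropy}
For the greedy process from $\emptyset$, let $H$ be the entropy of $A$, and let $D=\sum_{e\in U(\emptyset)\setminus A}w_er_e$.
Then $\Ex D\le H$.
\end{lemma}
\begin{proof}
For a base $B$, put $D_B=\sum_{e\in U(\emptyset)\setminus B}w_er^B_e$.
By Lemma~\ref{lem:product}, the probability of $A=B$, given the clocks of $B$, is $\exp(-D_B)$.
The function $\eta(x)=-x\ln x$ is concave, so
\[
\Ex\bigl[D\,\mathbf 1_{A=B}\bigr]=\Ex\,\eta\bigl(\exp(-D_B)\bigr)\le\eta\bigl(\Ex\exp(-D_B)\bigr)=\eta\bigl(\Pr[A=B]\bigr).
\]
Summing over $B$ gives the result.
\end{proof}

\subsection{Upper Bounds}
\subsubsection{Generic Results on Upper Bounds}
One turn of queries can follow the greedy process up to its first rejection.
With many queries, the reasoner can draw many sets of clocks and keep one in which the first rejection comes late.
Such a selection would normally bias the process, and Lemma~\ref{lem:entropy} would no longer apply.
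We avoid this by defining `late' so that it has the same probability for every path.

Let $q\ge N^3$, and suppose that $S\cup U(S)$ is dependent.
A \emph{trial} is a run of the greedy process from $S$.
For a trial, put
\[
\Lambda(y)=\sum_{e\in U(S)\setminus A}w_e\max\{0,y-r_e\}.
\]
The sum is non-empty, so there is a unique $\sigma$ with $\Lambda(\sigma)=\lambda$.
Since $\Lambda(y)$ depends only on the chain up to time $y$, this $\sigma$ is a stopping time of the chain.
The trial is \emph{successful} if no element is rejected up to time $\sigma$.

\begin{lemma}\label{lem:trial}
\begin{enumerate}
\item A trial is successful with probability $\exp(-\lambda)$, independently of its path.
\item Given $S$, $U(S)$ and the clocks, one batch of at most $N^2$ queries decides whether $S\cup U(S)$ is independent and, if it is not, whether the trial is successful. For a successful trial, it also determines $S(\sigma)$ and $U(S(\sigma))$.
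\end{enumerate}
\end{lemma}
\begin{proof}
The path determines $\sigma$.
By Lemma~\ref{lem:product}, the probability of success given the path is
\[
\prod_{e\in U(S)\setminus A}\exp\bigl(-w_e\max\{0,\sigma-r_e\}\bigr)=\exp(-\Lambda(\sigma))=\exp(-\lambda).
\]

For the second claim, order $U(S)$ by the clocks.
Query $S\cup P\cup\{e\}$ for every prefix $P$, including the empty one, and every $e\in U(S)\setminus P$.
One of these sets is $S\cup U(S)$.
If it is dependent, the answers determine the time $z$ of the first rejection, and also $S(y)$ and $U(S(y))$ for all $y<z$.
They therefore determine $\Lambda$ on $[0,z]$.
The trial is successful exactly when $\Lambda(z)>\lambda$, and in that case $\sigma<z$.
\end{proof}

\begin{definition}[The Procedure $\Leap$]
In its first turn, $\Leap$ queries all singletons and sets $S=\emptyset$.
From then on it knows $U=U(S)$, and each turn has the following form.
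\begin{enumerate}
\item If $|U|\le\lambda$, it queries $S\cup Z$ for all $Z\subseteq U$. Using the answers, it runs the greedy process from $S$ and returns the outcome.
\item Otherwise, it draws $\lfloor q/N^2\rfloor$ independent trials and makes the queries of Lemma~\ref{lem:trial} for all of them. If $S\cup U$ is independent, it returns this set. If not, it replaces $S$ by the set $S(\sigma)$ of the first successful trial, or keeps $S$ if no trial is successful.
\end{enumerate}
Each replacement of $S$ is called a \emph{leap}.\fin
\end{definition}

\begin{theorem}\label{thm:upper}
Let $q\ge N^3$.
The procedure $\Leap$ makes at most $q$ queries per turn, and returns a base with exactly the distribution of the outcome of the greedy process from $\emptyset$.
If this distribution has entropy at most $m$, where $0<m\le W$, then the expected number of turns is at most $16\,\Psi(W,m,q)+6$.
\end{theorem}
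\begin{proof}
The bound on queries follows from Lemma~\ref{lem:trial} and $2^\lambda\le q$.
Since $q/N^2\ge q^{1/3}\ge2$, we have $\lfloor q/N^2\rfloor\ge q^{1/6}=\exp(\lambda)$.
Every turn other than the first and the last therefore produces a leap with probability at least $1-1/\mathrm e>1/2$.
It suffices to prove the claim on the distribution and to bound the expected number of leaps by $8\Psi+2$.

By Lemma~\ref{lem:trial}, the path of the first successful trial has the distribution of an unconditioned path from $S$.
By the strong Markov property, the successive values of $S$ are thus distributed as the values of a single greedy process from $\emptyset$ at stopping times $0=a_0<a_1<a_2<\cdots$.
Here $a_i-a_{i-1}$ is the time $\sigma$ of the process restarted at $a_{i-1}$.
Both ways of returning complete this process correctly.
This proves the claim on the distribution, and allows us to count the leaps on that single process.

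Say that leap $i$ \emph{starts} at $a_{i-1}$, and let $k_i$ be the total weight of the elements with $a_{i-1}<r_e\le a_i$.
The definition of $\sigma$ gives
\begin{equation}\label{eq:leap}
k_i\,(a_i-a_{i-1})\ge\lambda .
\end{equation}
Let $u(y)$ be the total weight of the elements with $\xi_e>y$.
Consider the leaps that start in an interval $[\alpha,\beta)$, omitting the last of them.
Their lengths add up to at most $\beta-\alpha$.
Their values $k_i$ add up to at most $u(\alpha)$, because $\xi_e>r_e$.
By \eqref{eq:leap} and the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:window}
\#\{\text{leaps starting in }[\alpha,\beta)\}\le1+\sqrt{u(\alpha)(\beta-\alpha)/\lambda}.
\end{equation}
We split time at $m/W$ and at $L$, noting that $m/W\le1\le L$ and that $\sqrt{m/\lambda}\le\Psi$ by Lemma~\ref{lem:psi}.

\emph{Leaps starting in $[0,m/W)$.}
By \eqref{eq:window} and $u(0)\le W$, there are at most $1+\Psi$ of these.

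\emph{Leaps starting in $[m/W,L)$.}
Put $x_i=k_ia_{i-1}$.
Then $\sum_ix_i\le D$, and \eqref{eq:leap} gives $a_i/a_{i-1}\ge1+\lambda/x_i$.
It follows that
\[
x_i+\frac mL\ln\frac{a_i}{a_{i-1}}\ge b,
\]
since this is clear if $x_i\ge b$ and follows from \eqref{eq:b} if $x_i<b$.
Sum this inequality over all these leaps except the last.
The logarithms add up to at most $\ln(LW/m)\le2L$, so there are at most $1+(D+2m)/b$ leaps.
By Lemma~\ref{lem:entropy}, the expectation of this bound is at most $1+3m/b=1+3\Psi$.

\emph{Leaps starting in $[L+j,L+j+1)$, for an integer $j\ge0$.}
Every element of $U(S(y))$ has a clock greater than $y$ and weight at least $1$.
So there is no such leap if $u(L+j)\le\lambda$.
By \eqref{eq:window}, there are always at most $2\sqrt{u(L+j)/\lambda}$ of them.
As all rates are at least $1$, we have $\Ex\,u(L+j)\le W\exp(-L-j)=m\exp(-1-j)$.
The expected total over all $j$ is therefore at most
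\[
2\sqrt{m/\lambda}\,\sum_{j\ge0}\exp\bigl(-(1+j)/2\bigr)\le4\Psi .
\]
The three bounds add up to $8\Psi+2$.
\end{proof}

Note that $m$ occurs only in the analysis, so the procedure need not know it.

\begin{corollary}\label{cor:entropy}
Let $q\ge N^3$ and $W\le N^{O(1)}$.
Then $\Leap$ takes $O(\sqrt H+\log N)$ expected turns, where $H$ is the entropy of the greedy outcome.
If $\mc I$ has at most $M$ bases, this is $O(\sqrt{\log M}+\log N)$.
\end{corollary}
\begin{proof}
Take $m=\max\{1,H\}$, which is at most $N\le W$.
Then $L=O(\log N)=O(\lambda)$, so Lemma~\ref{lem:psi} gives $\Psi=O(\sqrt m+\log N)$.
Finally, $H\le\ln M$.
\end{proof}

\subsubsection{Upper Bounds on Hypotheses}
\begin{corollary}\label{cor:hyp}
Let the targets be at most $M$ hypotheses, all contained in a known set $E$ of $N$ sentences, and let $q\ge N^3$.
Some $q$-question reasoner, which asks only about conjunctions of members of $E$, reaches a target in $O(\sqrt{\log M}+\log N)$ expected turns.
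\end{corollary}
\begin{proof}
Call $Z\subseteq E$ independent if the feedback on $\bigwedge Z$ is not $neg$.
Each base is the set of consequences in $E$ of some target, and is equivalent to that target.
There are at most $M$ such sets, so Corollary~\ref{cor:entropy} applies.
\end{proof}

\begin{remark}
The procedure is also useful without a user.
Suppose that a set $E$ of assumptions entails $O$, and call $Z$ independent if $E\setminus Z$ entails $O$.
The bases are the complements of the minimal subsets of $E$ that entail $O$.
If there are $M$ such subsets, one is found in $O(\sqrt{\log M}+\log N)$ expected rounds of $N^3$ parallel entailment tests.\fin
\end{remark}

\subsubsection{Upper Bounds on Hypothesis Graphs}
\begin{theorem}\label{thm:graphs}
Let $E$ be a vocabulary with $N$ atoms and $v$ variables, and let $q\ge N^3$.
There is a $q$-question reasoner that, for every non-empty set $\mc T$ of hypothesis graphs over $E$, reaches a target in
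\[O\bigl(\sqrt{\log|\mc T|+\log v!}+\log N\bigr)
\]
expected turns.
It never names a wrong graph, and its turns can be carried out as a basic dialogue towards $\mc T$.
\end{theorem}
\begin{proof}
Run $\Leap$ with unit weights on the system of Lemma~\ref{lem:reduction}, and apply Corollary~\ref{cor:entropy} and Proposition~\ref{prop:legal}.
\end{proof}

\begin{corollary}\label{cor:single}
Fix an alphabet.
Given $v\ge2$, any single target with at most $v$ variables can be identified up to isomorphism in $O(\sqrt{v\log v})$ expected turns of $v^{O(1)}$ questions.
\end{corollary}
\begin{proof}
Let $E$ consist of all atoms over $v$ variables of each sort.
It has $O(v)$ variables and $v^{O(1)}$ atoms, and contains a copy of the target.
\end{proof}

For comparison, a target with a predicate of arity $r$ can have on the order of $v^r$ literals, and the bound of \cite{kuw} is then $O(v^{r/2})$ turns.

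\subsection{Lower Bounds}
\subsubsection{Generic Results on Lower Bounds}
Throughout this section, $N$ is larger than a suitable absolute constant, $N\le M\le2^N$ and $q\ge N^3$.
We put $m=\ln M$ and $W=N$, and take $\lambda$, $L$, $\Psi$ and $b$ from Definition~\ref{def:psi}.
Every term $o(1)$ tends to zero as $N\to\infty$, uniformly in $M$ and $q$.

The hard targets are the leaves of a tree of shrinking random sets.
Each level $i$ has a size threshold $s_i$.
A query above the threshold, chosen without knowledge of level $i$, almost never fits into a node of that level.
A query below the threshold that fits into a node of level $i$ almost always fits into a leaf.
Thus a turn reveals only one more level.

Put $t=\lfloor\Psi/100\rfloor$, and assume $t\ge1$.
Define
\begin{gather*}
n=\lfloor N/2\rfloor,\qquad h=18\lambda,\qquad \varepsilon=\exp(-h)=q^{-3},\qquad K=\lceil h\exp(b)\rceil,\\
\rho=1+2h/b,\qquad s_i=\tfrac N8\,\rho^{\,i-t},\qquad \gamma_i=b\rho/s_i\qquad(1\le i\le t).
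\end{gather*}
The $s_i$ increase and the $\gamma_i$ decrease, with $\gamma_is_i=b+2h$ and $\gamma_{i+1}s_i=b$.

\begin{definition}[Random Tree]
The root, at level $0$, carries the set $\{1,\dots,n\}$.
For $1\le i\le t$, each node of level $i-1$ has $K$ children.
The set of a child keeps each element of its parent's set with probability $\exp(-\gamma_i)$, all these choices being independent.
Let $\mc I_i$ be the family of sets contained in some node of level $i$, so that $\mc I_1\supseteq\dots\supseteq\mc I_t$.\fin
\end{definition}

\begin{lemma}\label{lem:leaves}
We have $t\le N$, and the tree has at most $M/2$ leaves.
With probability $1-o(1)$, every leaf has at least $N/8$ elements.
\end{lemma}
\begin{proof}
We have $L\le\ln N\le m$, so \eqref{eq:b} gives $b\ge\ln(1+\lambda/b)$.
Hence $\lambda\le b\exp(b)\le\exp(2b)$.
As $N$ is large, $\lambda\ge36$, and so $b\ge1$ and $2h\le\lambda^2\le\exp(4b)$.
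Therefore $K\le2h\exp(b)\le\exp(5b)$.
Since $bt\le m/100$, we obtain $t\le N$ and $K^t\le\exp(m/20)\le M/2$.

Next, $\rho\le(1+\lambda/b)^{36}=\exp(36L/\Psi)$, so $\rho^t\le\exp(L)=\mathrm eN/m$.
Thus
\[
\sum_i\gamma_i\le t\gamma_1=8bt\rho^t/N\le8\mathrm e/100<1/4 .
\]
A given leaf therefore contains each element independently with probability more than $3/4$.
Since $N/8\le0.3n$, Hoeffding's inequality bounds the probability that it has fewer than $N/8$ elements by $\exp(-0.4n)$.
There are at most $\exp(N/20)$ leaves, so a union bound completes the proof.
\end{proof}

A reasoner that knows the upper levels might try to choose a query lying in very many of their nodes.
The next lemma rules this out.
For $1\le j\le t$, let $\mc E_j$ be the event that every set $Z$ with $|Z|\ge s_j$ is contained in at most $n$ nodes of level $j-1$.
This event depends only on the levels before $j$.

\begin{lemma}\label{lem:few}
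The event $\mc E_j$ fails with probability at most $2^{-n}$.
\end{lemma}
\begin{proof}
Fix $Z$ with $|Z|\ge s_j$.
Since $K\le2h\exp(b)\le\exp(b+h)$, we have
\begin{equation}\label{eq:heavy}
K\exp(-\gamma_i|Z|)\le\varepsilon\qquad(1\le i\le j).
\end{equation}
Let $Y_i$ be the number of nodes of level $i$ that contain $Z$.
Given the earlier levels, $Y_i$ is binomial with parameters $KY_{i-1}$ and $\exp(-\gamma_i|Z|)$.
For $i\le j$, the conditional expectation of $4^{Y_i}$ is thus at most $\exp(3\varepsilon Y_{i-1})\le4^{Y_{i-1}}$.
As $Y_0=1$, we obtain $\Ex\,4^{Y_{j-1}}\le4$, and hence $\Pr[Y_{j-1}>n]\le4^{-n}$.
There are at most $2^n$ sets $Z$.
\end{proof}

\begin{lemma}\label{lem:onequery}
Fix the levels before $j$ so that $\mc E_j$ holds, and fix a set $Z$.
\begin{enumerate}
\item If $|Z|\ge s_j$, then $Z\in\mc I_j$ with probability at most $N\varepsilon$.
\item In all cases, $Z\in\mc I_j\setminus\mc I_t$ with probability at most $N\varepsilon$.
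\end{enumerate}
\end{lemma}
\begin{proof}
The first claim follows from $\mc E_j$ and \eqref{eq:heavy}, and it implies the second when $|Z|\ge s_j$.
Suppose that $|Z|<s_j$ and that some node of level $j$ contains $Z$.
For $i>j$ we have $\gamma_i|Z|\le\gamma_{j+1}s_j=b$.
So a given node of level $i-1$ that contains $Z$ has no child containing $Z$ with probability at most
\[
(1-\exp(-b))^K\le\exp(-h)=\varepsilon .
\]
Follow the first child containing $Z$ at each level.
This reaches a leaf except with probability at most $t\varepsilon\le N\varepsilon$.
\end{proof}

\begin{proposition}\label{prop:hard}
A randomised algorithm that makes at most $t-1$ turns of $q$ queries to $\mc I_t$ outputs a member of $\mc I_t$ with at least $N/8$ elements only with probability $o(1)$.
\end{proposition}
\begin{proof}
By fixing its random choices, we may assume that the algorithm is deterministic.
Consider the \emph{truncated run}, in which the queries of turn $j$ are answered according to $\mc I_j$.
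By induction, the queries of turn $j$ in this run depend only on the levels before $j$.
Its output depends only on the levels before $t$.

Apply the second claim of Lemma~\ref{lem:onequery} to each query, and the first claim, with $j=t$, to the output.
Together with Lemma~\ref{lem:few}, this shows that the following both hold except with probability at most $t2^{-n}+tqN\varepsilon=o(1)$:
\begin{itemize}
\item every answer in the truncated run agrees with $\mc I_t$;
\item the output of the truncated run is not a member of $\mc I_t$ of size at least $s_t=N/8$.
\end{itemize}
When the first holds, the actual run coincides with the truncated run.
\end{proof}

\subsubsection{Lower Bounds on Hypothesis Graphs}
Feedback is more informative than an independence query, since it distinguishes $pos$ from $neutral$.
Two disjoint copies of the tree remove this advantage.

\begin{lemma}\label{lem:ground}
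Let $E=\{\sx p(\sx c_1),\dots,\sx p(\sx c_N)\}$.
There is a distribution on sets of at most $M$ targets over $E$, each target having at least $N/8$ literals, with the following property.
Within $t-1$ turns, any $q$-question reasoner names a graph that has at least $N/8$ literals and embeds into a target only with probability $o(1)$.
\end{lemma}
\begin{proof}
For each leaf $X$, take the two targets $\{\sx p(\sx c_j)\mid j\in X\}$ and $\{\sx p(\sx c_{n+j})\mid j\in X\}$.
These are hypothesis graphs when, for instance, $O$ is empty and $\mathscr C$ does not constrain $\sx p$.

The empty graph receives $pos$.
A graph that is not a set of literals from one of the two copies receives $neg$.
Any other graph receives $neutral$ or $neg$, according as the corresponding subset of $\{1,\dots,n\}$ is in $\mc I_t$ or not.
So each question is answered by at most one query to $\mc I_t$, and Proposition~\ref{prop:hard} applies.
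Finally, condition on the event in Lemma~\ref{lem:leaves}.
This leaves the probability of success at $o(1)$.
\end{proof}

Let $\Turns(N,M,q)$ be the least $R$ such that, for every ground vocabulary of $N$ atoms, some $q$-question reasoner has the following guarantee.
For every non-empty set of at most $M$ targets over the vocabulary, it reaches a target within $R$ turns with probability at least $2/3$.

\begin{theorem}\label{thm:main}
For all $N\ge2$, $N\le M\le2^N$ and $q\ge N^3$,
\[
\Turns(N,M,q)=\Theta\bigl(1+\Psi(N,\ln M,q)\bigr)
\]
with absolute constants, and this is the quantity \eqref{eq:main}.
The same holds for the number of rounds of $q$ queries needed to find, with probability at least $2/3$, a base of an independence system with $N$ elements and at most $M$ bases.
\end{theorem}
\begin{proof}
For the upper bound, the system of Lemma~\ref{lem:reduction} has at most $M$ bases, so the greedy outcome has entropy at most $\ln M$.
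Apply Theorem~\ref{thm:upper} with unit weights, and then Markov's inequality.

For the lower bound, at least one turn is needed to tell two different singleton target sets apart.
This suffices when $\Psi<100$.
It also suffices when $N$ is bounded, since $\Psi$ is then bounded by Lemma~\ref{lem:psi}.
In the remaining case, Lemma~\ref{lem:ground} gives $\Turns(N,M,q)\ge\lfloor\Psi/100\rfloor$.

For independence systems, the upper bound is the same.
For the lower bound, pad $\mc I_t$ with $N-n$ elements that belong to no independent set.
Its bases are leaves, so Lemma~\ref{lem:leaves} and Proposition~\ref{prop:hard} apply.
Lemma~\ref{lem:psi} turns the bound into \eqref{eq:main}.
\end{proof}

\begin{corollary}\label{cor:regimes}
Let $N^3\le q\le N^{O(1)}$, and fix $\delta>0$. As $N\to\infty$:
\begin{enumerate}
\item if $N\le M\le N^{O(1)}$, then $\Turns(N,M,q)=\Theta(\log N/\log\log N)$;
\item if $N^{\log N}\le M\le2^{N^{1-\delta}}$, then $\Turns(N,M,q)=\Theta(\sqrt{\log M})$.
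\end{enumerate}
\end{corollary}
\begin{proof}
In both cases $L$ and $\ln q$ are $\Theta(\log N)$.
The last term of \eqref{eq:main} dominates in the first case, and the middle term in the second.
\end{proof}

\subsection{Ablation Studies: a Weaker Goal and a Fixed Alphabet}
The lower bound above asks for an actual target and uses many constants.
We now relax each of these features in turn.

The convergence condition of \cite{motoura} asks only for a candidate that has every property common to the targets and no property absent from all of them.
If all graphs over a ground vocabulary are candidates, the intersection of the targets meets this condition, although it may explain nothing.
In Example~\ref{ex:plant}, it is empty.
The lower bound returns once candidates must entail the observations, a requirement that \cite{motoura} permits.

\begin{proposition}
Let $N$, $M$ and $q$ be as in Theorem~\ref{thm:main}.
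There are a ground vocabulary of $N$ literals, observations $O$ and a class $\mathscr C$ with the following property.
If the candidates are the graphs over the vocabulary that entail $O$, then, in the worst case over at most $M$ targets, a $q$-question reasoner needs $\Omega(1+\Psi(N,\ln M,q))$ turns to name a candidate meeting the convergence condition with probability at least $2/3$.
\end{proposition}
\begin{proof}
Use the vocabulary of Lemma~\ref{lem:ground}.
Let $\mathscr C$ consist of all interpretations of $\sx p$ on $N$ distinct elements named by the constants.
Let $O$ state that $\sx p$ holds of at least $N/8$ elements.
The candidates are then the graphs with at least $N/8$ literals.
Every graph is a property of itself, so a candidate meeting the convergence condition embeds into a target.
Lemma~\ref{lem:ground} now gives the bound.
Bounded $N$ and $\Psi<100$ are covered by singleton target sets, as before.
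\end{proof}

For a fixed alphabet, the difficulty is that a question may mention only part of the gadget that stands for a constant.
We use gadgets whose proper parts carry no information.
A graph is \emph{arc-transitive} if its automorphisms act transitively on the ordered pairs of adjacent vertices.
Poto\v cnik, Spiga and Verret \cite[Theorem~1.4]{psv} proved that, for some constants $c,c'>0$, there are at least $k^{c\ln k}-c'$ pairwise non-isomorphic connected cubic graphs with at most $k$ vertices that are $5$-arc-transitive, and hence arc-transitive.

\begin{proposition}\label{prop:fixed}
The lower bound of Theorem~\ref{thm:main} for reaching a target also holds for sets of at most $M$ targets that use one binary predicate, no constants and no hyperedges, and have at most $N\exp(O(\sqrt{\ln N}))$ literals each.
\end{proposition}
\begin{proof}
Choose $N$ pairwise non-isomorphic connected cubic arc-transitive graphs with $\exp(O(\sqrt{\ln N}))$ vertices each.
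Regard their vertices as distinct variables.
Let $X_j$ consist of the literals $\sx p(\sx x,\sx y)$ for the ordered adjacent pairs of the $j$th graph, and fix a literal $\sx l_j\in X_j$.
Put $X=\bigcup_jX_j$ and, for $A\subseteq\{1,\dots,N\}$, put $G_A=X\setminus\{\sx l_j\mid j\notin A\}$.
For a formula graph $F$, let $J(F)$ be the set of $j$ for which $X_j$ embeds into $F$.
We claim that $F$ embeds into $G_A$ if and only if $F$ embeds into $X$ and $J(F)\subseteq A$.

An embedding of one connected cubic graph into another is an isomorphism.
So $X_j$ embeds into $G_A$ only if $j\in A$, which proves one direction.
Conversely, take an embedding of $F$ into $X$, and suppose that $J(F)\subseteq A$.
For each $j\notin A$, the image misses a literal of $X_j$, since otherwise $X_j$ would embed into $F$.
An automorphism of $X_j$ moves that literal to $\sx l_j$.
Composing with these automorphisms gives an embedding into $G_A$.

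Identify a ground target over $\{\sx p(\sx c_1),\dots,\sx p(\sx c_N)\}$ with its set $A$ of indices, and replace it by $G_A$.
By the claim, the feedback on $F$ is $neg$ if $F$ does not embed into $X$, and otherwise equals the original feedback on $J(F)$.
Moreover, $J(F)=A$ whenever $F$ is isomorphic to $G_A$.
A reasoner for the new targets thus yields one for the ground targets with the same numbers of turns and questions.
\end{proof}

\section{Conclusion and Future Work}
\paragraph{Conclusion}
We have studied user-feedback dialogues in which the reasoner knows a vocabulary of $N$ atoms and may ask $q\ge N^3$ questions per turn.
For polynomially bounded weights, the square root of the entropy of the greedy outcome bounds the expected number of turns, up to a constant factor and an additive logarithmic term.
For ground vocabularies, one reasoner, which need not know the number of targets, is optimal up to a constant factor for every bound $M\ge N$ on that number.

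\paragraph{Future Work}
Two questions remain.
\begin{enumerate}
\item
Our lower bounds use many targets.
For a single target with variables, all bases are copies of one graph, and a reasoner might exploit this symmetry.
Can the bound $O(\sqrt{v\log v})$ be made polylogarithmic?
\item
Computing the questions of $\Leap$ involves no subgraph isomorphism test, but finding the admissible candidates of Proposition~\ref{prop:legal} may do so.
Can the same number of turns be achieved by a basic dialogue whose candidates are produced in polynomial time?
\end{enumerate}

\end{document}
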